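\documentclass[11pt]{report}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\boldsymbol{u}}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\textsc{When Does One Coefficient Determine\\ the Upper Tail of an Archimedean Copula?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an Archimedean copula, let $\lambda_u^{m,n}$ be the limiting probability that $m$ components are large, given that $n$ others are. We determine when the existence of one such limit, with a positive value, forces the radial distribution to be regularly varying at the origin. It always does so if and only if $(m,n)$ is $(2,1)$, $(1,2)$ or $(3,1)$. For all other pairs except $(1,1)$ it does so precisely outside a countably infinite set of values, and this set is dense in $(0,1)$ when $m+n\geq5$. In dimension at least three, an Archimedean copula is attracted to an extreme value copula if and only if $\lambda_u^{2,1}$ exists.
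\end{abstract}

\tableofcontents

\chapter{Introduction and preliminaries}

A coefficient of tail dependence summarizes the joint extremes of a random vector in one number, computed along the diagonal. Extreme value theory needs much more, namely limits in every direction. For Archimedean copulas both are usually derived from a regular variation assumption. Here we ask whether that assumption can be recovered from the mere existence of a single coefficient.

Let $C(\bu)=\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d))$ be a $d$-dimensional Archimedean copula with generator $\psi$. We rely on the representation of McNeil and Ne\v{s}lehov\'a \cite{MN}. There is a random variable $R>0$, unique in distribution and called the \emph{radial part}, with the following property. If $\boldsymbol S$ is uniform on the unit simplex of $\R^d$ and independent of $R$, then $\boldsymbol X=R\boldsymbol S$ has marginal survival function $\psi$, and the variables $U_i=\psi(X_i)$ have joint distribution function $C$. We write $F$ for the distribution function of $R$.

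\begin{definition}
For $m,n\geq1$ with $m+n\leq d$, the \emph{upper tail dependence coefficient of order $(m,n)$} is
$$
\lambda_u^{m,n}:=\lim_{q\uparrow1}\P[U_1>q,\dots,U_m>q\mid U_{m+1}>q,\dots,U_{m+n}>q],
$$
provided the limit exists.
\end{definition}

Our question comes from Section 5.1 of Larsson \cite{Larsson}. He computes the usual coefficient $\lambda_u^{1,1}$ when $1/R$ has a regularly varying tail, and points out that there is no converse, since the coefficient only compares $1-\psi$ at $t$ and $2t$. He does recover regular variation from the analogous lower coefficients, but uses all orders $(m,n)$ at once. The upper coefficients of higher order are set aside, because the sieve formula makes them complicated. We shall see that this complication is what makes a converse possible.

We define an \emph{exceptional set} $\Ex_{m,n}\subseteq(0,1)$, which does not depend on $d$. If $\lambda_u^{m,n}$ exists, is positive and lies outside $\Ex_{m,n}$, then $1/R$ has a regularly varying tail, and all the other upper coefficients exist and are determined. On the other hand, each value in $\Ex_{m,n}$ is attained by a completely monotone generator for which regular variation fails. This is Theorem \ref{thm:converse}. The main result, Theorem \ref{thm:main}, gives the size of the exceptional set for every order:

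\begin{center}
\begin{tabular}{ll}
$(m,n)$ & $\Ex_{m,n}$\\ \hline
$(1,1)$ & all of $(0,1)$\\
$(2,1)$, $(1,2)$, $(3,1)$ & empty\\
$(2,2)$, $(1,3)$ & countable, dense in a subinterval, bounded away from $0$\\
$m+n\geq5$ & countable and dense in $(0,1)$
\end{tabular}
\end{center}

As a consequence, for $d\geq3$ the copula is attracted to an extreme value copula if and only if $\P[U_1>q,U_2>q\mid U_3>q]$ converges as $q\uparrow1$. The analogous statement with one conditioning variable is true for four variables and false for two, and for five or more (Corollary \ref{cor:EV}). We make no assumption on $\psi$ beyond its generating a copula.

The passage from regular variation to tail behavior is well understood. See Genest and Rivest \cite{GR}, Charpentier and Segers \cite{CS}, Larsson and Ne\v{s}lehov\'a \cite{LN}, Hua and Joe \cite{HJ} and, more recently, Li \cite{Li}. We know of no earlier converse based on one coefficient of an Archimedean copula. In analysis, results that deduce regular variation from the convergence of a ratio are called \emph{Mercerian}. The prototypes are due to Drasin and Shea and to Jordan, see Chapter 5 of Bingham et al.~\cite{BGT}, and ratios of two transforms are treated by Bingham and Inoue \cite{BI}. Closely related is the work of Jacobsen et al.~\cite{JMRS}, who infer regular variation of a factor from that of a product. Such theorems require a Mellin transform to avoid a certain value on a vertical line. Our Theorem \ref{thm:converse} is of this kind. The main contribution is to decide when the requirement is met, and this turns out to be a question about the primes up to $m+n$.

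Chapter \ref{ch:coef} expresses the coefficients through the radial part, and Chapter \ref{ch:converse} proves the converse. Chapter \ref{ch:exc} studies the exceptional set, using Ax's theorem on functional transcendence and Kronecker's approximation theorem. Chapter \ref{ch:EV} contains the application to extreme value limits.

A few words on notation. Throughout, $N:=m+n$. We write $1/R\in\RV_{-\alpha}$, where $\alpha\in[0,\infty)$, if $F$ is positive on $(0,\infty)$ and $F(xt)/F(t)\to x^\alpha$ as $t\downarrow0$ for all $x>0$. The letter $c$ denotes constants whose value may change, and $\binom nk=0$ for $k>n$.

\chapter{Coefficients of upper tail dependence} \label{ch:coef}

This chapter collects the formulas that we need. They are routine extensions of computations in \cite{CS,Larsson,LN}.

\section{A mixture representation}

For $1\le k\leq d$ let $M_k:=\max(S_1,\dots,S_k)$, with distribution function $K_k$, and put
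$$
G_k(t):=\P[X_1\leq t,\dots,X_k\leq t]=\E[K_k(t/R)]=\E[F(t/M_k)].
$$
Then $G_1=1-\psi$, and the substitution $q=\psi(t)$ gives
$$
\lambda_u^{m,n}=\lim_{t\downarrow0}G_N(t)/G_n(t).
$$
For $k\leq d-1$ the density of $(S_1,\dots,S_k)$ is proportional to $(1-s_1-\dots-s_k)^{d-1-k}$. It is bounded, and bounded away from zero near the origin. Hence
\begin{equation} \label{eq:K}
c^{-1}\min(x,1)^k\leq K_k(x)\leq c\min(x,1)^k,\qquad x>0.
\end{equation}
The upper bound also holds for $k=d$, since $M_d\geq1/d$. In particular $G_n>0$ on $(0,\infty)$, and $\E[M_k^{-\beta}]<\infty$ for $\beta<k$. Moreover, for each $\eta>0$ there is $\delta\in(0,1)$ with $K_N\leq\eta K_n$ on $(0,\delta)$, and therefore
\begin{equation} \label{eq:split}
G_N(t)\leq F(t/\delta)+\eta G_n(t),\qquad t>0.
\end{equation}

Let $V$ be a $\mathrm{Gamma}(d,1)$ variable independent of everything else. The components of $V\boldsymbol S$ are independent standard exponentials, so $Z_k:=VM_k$ has density
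$$
k(1-e^{-z})^{k-1}e^{-z}=\sum_{j=1}^k(-1)^{j-1}\binom kj je^{-jz}.
$$
Define
$$
\mu_k(s):=\E[Z_k^{-s}]\quad(\mathrm{Re}\,s<k),\qquad D_k(s):=\sum_{j=1}^k(-1)^{j-1}\binom kj j^s .
$$
Termwise integration for $\mathrm{Re}\,s<1$ and analytic continuation yield
\begin{equation} \label{eq:muD}
D_k(s)=\mu_k(s)/\Gamma(1-s),\qquad \mathrm{Re}\,s<k.
\end{equation}

\section{The regularly varying case}

\begin{lemma} \label{lem:Lambda}
The function $\Lambda(\alpha)=\Lambda_{m,n}(\alpha):=\mu_N(\alpha)/\mu_n(\alpha)$ is a real analytic, strictly decreasing bijection from $[0,n)$ onto $(0,1]$.
\end{lemma}

\begin{proof}
Let $Z$ have the law of $Z_n$ reweighted by $z^{-\alpha}/\mu_n(\alpha)$. Then $\Lambda(\alpha)=\frac Nn\E[(1-e^{-Z})^m]$ and $\Lambda'(\alpha)=-\frac Nn\mathrm{Cov}[(1-e^{-Z})^m,\log Z]$. This is negative because both arguments increase strictly with $Z$. Clearly $\Lambda(0)=1$. As $\alpha\uparrow n$, $\mu_n(\alpha)\to\infty$ while $\mu_N(\alpha)$ stays bounded.
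\end{proof}

\begin{proposition} \label{prop:direct}
Suppose $1/R\in\RV_{-\alpha}$. Then $G_k(t)/F(t)\to\E[M_k^{-\alpha}]$ as $t\downarrow0$ for $\alpha<k\leq d$. All upper coefficients exist, and $\lambda_u^{m,n}$ equals $\Lambda_{m,n}(\alpha)$ if $\alpha<n$ and zero otherwise.
\end{proposition}

\begin{proof}
The first claim is Breiman's lemma. Indeed, Potter's bounds \cite[Theorem 1.5.6]{BGT} give $F(xt)/F(t)\leq cx^\beta$ for $t\le1\leq x$, where $\beta\in(\alpha,k)$, and dominated convergence applies. Since $\mu_k(\alpha)=\E[V^{-\alpha}]\E[M_k^{-\alpha}]$, the formula for $\alpha<n$ follows. If $\alpha\geq n$, then $G_n(t)/F(t)\to\infty$ by Fatou's lemma and (\ref{eq:K}), so $G_N(t)/G_n(t)\to0$ by (\ref{eq:split}).
\end{proof}

\chapter{From one coefficient to regular variation} \label{ch:converse}

By (\ref{eq:muD}), if $\lambda=\Lambda(\alpha)$ then $s=\alpha$ solves $D_N(s)=\lambda D_n(s)$. The converse of Proposition \ref{prop:direct} depends on whether there is another solution with the same real part.

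\begin{definition} \label{def:exc}
The \emph{exceptional set} $\Ex_{m,n}$ consists of those $\lambda=\Lambda(\alpha)$, $\alpha\in(0,n)$, for which
\begin{equation} \label{eq:exc}
D_N(\alpha+i\tau)=\lambda D_n(\alpha+i\tau)\qquad\text{for some real }\tau\neq0.
\end{equation}
\end{definition}

We shall pass to subsequential limits and solve a convolution equation, and obtain counterexamples by log-periodic perturbation. This is the scheme of Theorems 2.1 and 2.3 in Jacobsen et al.~\cite{JMRS}. In our situation no function is known beforehand to be regularly varying, so we first need a growth bound.

\section{Two lemmas}

\begin{lemma} \label{lem:growth}
If $\lambda_u^{m,n}$ exists and is positive, then $F>0$ on $(0,\infty)$, and there are $c>0$ and $\beta\in[0,n)$ such that $F(xt)\leq cx^\beta F(t)$ for all $t>0$, $x\geq1$.
\end{lemma}

\begin{proof}
Since $G_N$ is non-decreasing and $G_n\leq1$, there is $\eta>0$ such that $G_N\geq2\eta G_n$ on all of $(0,\infty)$. By (\ref{eq:split}), $\eta G_n(\delta t)\leq F(t)$. Put $A(t):=\int_t^\infty F(y)y^{-n-1}dy$, so that $nt^nA(t)=\E[\min(t/R,1)^n]$. The lower bound in (\ref{eq:K}) now gives an $\varepsilon\in(0,n]$ with
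$$
\varepsilon t^nA(t)\leq F(t)\leq nt^nA(t),\qquad t>0.
$$
Thus $A'(t)\leq-\varepsilon A(t)/t$ almost everywhere, and $t^\varepsilon A(t)$ is non-increasing. It follows that $F(xt)\leq n(xt)^nx^{-\varepsilon}A(t)\leq(n/\varepsilon)x^{n-\varepsilon}F(t)$.
\end{proof}

The next proof removes the real root $s=\alpha$ by integrating the kernel once, a device familiar from renewal theory. It also uses Wiener's theorem \cite[Chapter 9]{Rudin}: if $\kappa\in L^1(\R)$ has a Fourier transform without real zeros, $h$ is bounded and measurable, and $h*\kappa=0$, then $h=0$ almost everywhere.

\begin{lemma} \label{lem:liouville}
Let $\lambda=\Lambda(\alpha)\in(0,1]\setminus\Ex_{m,n}$. Suppose $g:(0,\infty)\to[0,\infty)$ is non-decreasing, $g(1)=1$, $g(x)\leq c\max(1,x^\beta)$ for some $\beta\in[0,n)$, and
\begin{equation} \label{eq:limit}
\E[g(x/Z_N)]=\lambda\E[g(x/Z_n)],\qquad x>0.
\end{equation}
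Then $g(x)=x^\alpha$.
\end{lemma}

\begin{proof}
Put $h(u):=e^{-\alpha u}g(e^u)$. For $k=n,N$ let
$$
f_k(y):=k e^{(1-\alpha)y}(1-e^{-e^y})^{k-1}e^{-e^y}/\mu_k(\alpha),
$$
which is a probability density on $\R$. We have $\E[g(e^u/Z_k)]=e^{\alpha u}\mu_k(\alpha)(h*f_k)(u)$, so (\ref{eq:limit}) says that $h*f_N=h*f_n$. Since $f_N/f_n$ is strictly increasing,
$$
\kappa(y):=\int_{-\infty}^y(f_n-f_N)>0,\qquad y\in\R.
$$
The functions $f_n,f_N,\kappa$ are $O(e^{(n-\alpha)y})$ at $-\infty$ and decay faster than any exponential at $+\infty$. Also $h(u-y)\leq c(e^{\alpha y}+e^{(\alpha-\beta)y})$, locally uniformly in $u$. Hence $h*\kappa$ is finite, and Fubini's theorem gives
$$
(h*\kappa)(v)-(h*\kappa)(u)=\int_u^v h*(f_n-f_N)=0.
$$
So $h*\kappa$ is a constant $c_0$. If $\alpha=0$, then $h$ is monotone and $\kappa>0$, so $h$ is constant.

Now let $\alpha>0$. As $h(u+y)\geq e^{-\alpha}h(u)$ for $y\in[0,1]$, we have $c_0\geq e^{-\alpha}h(u)\int_{-1}^0\kappa$, and $h$ is bounded. The transform $\hat\kappa(\tau)=\int e^{-i\tau y}\kappa(y)dy$ is positive at zero. For $\tau\neq0$ and $s=\alpha+i\tau$, (\ref{eq:muD}) gives
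$$
i\tau\hat\kappa(\tau)=\frac{\mu_n(s)}{\mu_n(\alpha)}-\frac{\mu_N(s)}{\mu_N(\alpha)}=\frac{\Gamma(1-s)}{\mu_N(\alpha)}\big(\lambda D_n(s)-D_N(s)\big)\neq0 .
$$
By Wiener's theorem $h=c_0/\hat\kappa(0)$ almost everywhere. Since $g$ is monotone and $g(1)=1$, the claim follows.
\end{proof}

\section{The converse and its failure}

\begin{theorem} \label{thm:converse}
Let $d\geq m+n$ and $\lambda=\Lambda(\alpha)\in(0,1]$.
\begin{itemize}
\item[(i)] If $\lambda\notin\Ex_{m,n}$, every $d$-dimensional Archimedean copula with $\lambda_u^{m,n}=\lambda$ satisfies $1/R\in\RV_{-\alpha}$. All its upper coefficients are then given by Proposition \ref{prop:direct}.
\item[(ii)] If $\lambda\in\Ex_{m,n}$, there is a completely monotone generator with $\lambda_u^{m,n}=\lambda$ for which $1/R$ is not regularly varying with any index.
\end{itemize}
\end{theorem}

\begin{proof}
For $(i)$, take $t_j\downarrow0$ and set $g_j(x):=F(t_jx)/F(t_j)$. By Lemma \ref{lem:growth}, $g_j(x)\leq c\max(1,x^\beta)$. By Helly's theorem a subsequence converges pointwise to a non-decreasing $g$ with $g(1)=1$. Along this subsequence, dominated convergence gives
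$$
G_k(t_jx)/F(t_j)=\E[g_j(x/M_k)]\to\E[g(x/M_k)],\qquad k=n,N.
$$
Thus $\E[g(x/M_N)]=\lambda\E[g(x/M_n)]$ for all $x>0$. Replacing $x$ by $x/V$ and taking expectations we obtain (\ref{eq:limit}), so $g(x)=x^\alpha$. As the sequence $(t_j)$ was arbitrary, $1/R\in\RV_{-\alpha}$.

For $(ii)$, take $\tau$ as in (\ref{eq:exc}) and $\varepsilon:=\alpha/(2\alpha+2|\tau|)$. The function $w^\alpha(1+\varepsilon\sin(\tau\log w))$ increases from $0$ to $1$ on $(0,1]$. Let $W$ have this distribution function. The generator $\psi(x):=\E[e^{-x/W}]$ is completely monotone and has radial part $R=VW$, so that $G_k(t)=\P[WZ_k\leq t]$. If $Y>0$ is independent of $W$ and $\E[Y^{-\alpha}]<\infty$, then
\begin{equation} \label{eq:osc}
\P[WY\leq t]=t^\alpha\left\{\E[Y^{-\alpha}]+\varepsilon\,\mathrm{Im}\big(t^{i\tau}\E[Y^{-\alpha-i\tau}]\big)+o(1)\right\},\qquad t\downarrow0.
\end{equation}
This follows by conditioning on $Y$, the event $\{Y<t\}$ causing an error of at most $2t^\alpha\E[Y^{-\alpha};Y<t]$. The expression in braces is eventually bounded away from zero, since $\varepsilon<1/2$.

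Take $Y=Z_N$ and $Y=Z_n$. As $\mu_N=\lambda\mu_n$ both at $\alpha$ and at $\alpha+i\tau$, we get $G_N(t)/G_n(t)\to\lambda$. Next take $Y=V$, for which $\E[V^{-\alpha-i\tau}]=\Gamma(d-\alpha-i\tau)/\Gamma(d)\neq0$. Then $t^{-\alpha}F(t)$ is asymptotic to a positive, non-constant, continuous periodic function of $\log t$. This excludes regular variation.
\end{proof}

\chapter{The exceptional set} \label{ch:exc}

For $m=n=1$, equation (\ref{eq:exc}) reads $2^{i\tau}=1$, so $\Ex_{1,1}=(0,1)$. Until the final theorem of this chapter we assume $N\geq3$. Then (\ref{eq:exc}) consists of two real equations in the unknowns $\alpha$ and $\tau$. We first show that its solutions are isolated, and then decide where they occur.

\section{Passing to a torus}

Following Bohr's treatment of Dirichlet series, we regard the numbers $\ell^{i\tau}$, for $\ell$ prime, as independent variables. Let $r\geq2$ be the number of primes $\ell\leq N$ and $\T$ the unit circle. We extend $\chi=(\chi(\ell))_\ell\in\T^r$ to $\{1,\dots,N\}$ by the rule $\chi(jk)=\chi(j)\chi(k)$. Examples are $e_\tau(k):=k^{i\tau}$ and $\one:=e_0$. Since $\log2/\log3$ is irrational, $e_\tau\neq\one$ for $\tau\neq0$.

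For $\alpha\in(0,n)$ and $\lambda=\Lambda(\alpha)$ put
$$
a_k:=k^\alpha\left\{\binom Nk-\lambda\binom nk\right\},\qquad H(\alpha,\chi):=\sum_{k=1}^N(-1)^{k-1}a_k\chi(k).
$$
Thus $a_k>0$ for $1\leq k\leq N$, and $a_k=0$ for $k=0$ and $k>N$. We have $H(\alpha,\one)=0$, and $\lambda$ is exceptional if and only if $H(\alpha,e_\tau)=0$ for some $\tau\neq0$.

Let $p$ be the largest prime not exceeding $N$. It is odd, and $2p>N$ by Bertrand's postulate. Therefore
\begin{equation} \label{eq:B}
H(\alpha,\chi)=a_p\chi(p)-B(\alpha,\chi),\qquad B(\alpha,\chi):=\sum_{k\neq p}(-1)^ka_k\chi(k),
\end{equation}
where $B$ does not depend on $\chi(p)$. We set
$$
\Phi:=|B|^2-a_p^2,
$$
which is a real analytic function on $(0,n)\times\T^{r-1}$.

\section{Countability, and a criterion for density}

We use the following result of Ax \cite[Theorem 3]{Ax}.

\begin{theorem} \label{thm:Ax}
Let $y_1,\dots,y_k$ be germs of analytic functions of one variable, no non-trivial rational linear combination of which is constant. Then the field $\C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\C$.
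\end{theorem}

We also need two standard facts about the zero set of a real analytic map, see \cite{BM,Loj}. It is a locally finite union of analytic submanifolds, and through each of its non-isolated points it contains a non-constant analytic arc (the curve selection lemma).

\begin{proposition} \label{prop:isolated}
Fix $\chi\in\T^r$. Every zero $(\alpha_0,\tau_0)\in(0,n)\times\R$ of $(\alpha,\tau)\mapsto H(\alpha,\chi e_\tau)$ with $\chi e_{\tau_0}\neq\one$ is isolated. In particular, $\Ex_{m,n}$ is at most countable.
\end{proposition}

\begin{proof}
Otherwise there is a non-constant real analytic arc $(\alpha(t),\tau(t))$ of zeros through $(\alpha_0,\tau_0)$. The function $\alpha(t)$ is not constant, because the functions $\tau\mapsto k^{i\tau}$ are linearly independent on every interval.

Suppose $\tau(t)$ is constant, and let $\chi':=\chi e_{\tau_0}$. Multiplying $H(\alpha,\chi')=0$ by $D_n(\alpha)$ gives
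$$
\sum_{j=1}^N\sum_{k=1}^n(-1)^{j+k}\binom Nj\binom nk\big(\chi'(j)-\chi'(k)\big)(jk)^\alpha=0
$$
for all $\alpha$ in an interval. For each prime $\ell\leq N$ the coefficient of $\ell^\alpha$ must vanish. Up to sign it is
$$
(\chi'(\ell)-1)\,\frac{nN}{\ell}\left\{\binom{N-1}{\ell-1}-\binom{n-1}{\ell-1}\right\},
$$
and the last factor is positive. Hence $\chi'=\one$, contrary to assumption.

So both $\alpha(t)$ and $\tau(t)$ are non-constant. The $2r$ functions $\alpha(t)\log\ell$ and $i\tau(t)\log\ell$ then satisfy the hypothesis of Theorem \ref{thm:Ax}: separate real and imaginary parts, and use that the $\log\ell$ are rationally independent. With $x_\ell:=\ell^{\alpha(t)}$ and $z_\ell:=\chi(\ell)\ell^{i\tau(t)}$ we obtain
\begin{equation} \label{eq:trdeg}
\mathrm{trdeg}_\C\,\C\big(\alpha,\tau,(x_\ell),(z_\ell)\big)\geq2r+1.
\end{equation}
The field $\K:=\C(x_\ell:\ell\le N)$ has transcendence degree at most $r$. It contains $\lambda=D_N(\alpha)/D_n(\alpha)$, and hence all the $a_k$. Replacing $\chi(\ell)$ in $H$ by an indeterminate $\zeta_\ell$ gives an element $P(\zeta)$ of the Laurent polynomial ring $\K[\zeta_\ell^{\pm1}]$. We have $P(z)=0$. Complex conjugation for real $t$ shows that $P^*(z)=0$ too, where $P^*(\zeta):=P(1/\zeta)$.

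By (\ref{eq:B}), $P$ has degree one in $\zeta_p$, with a unit as leading coefficient and a non-zero constant term. So $P$ is irreducible, and so is $P^*$. If they differed by a unit, that is by a monomial factor, then $k\mapsto N/k$ would permute $\{1,\dots,N\}$. This fails for $k=N-1$, as $N\geq3$. The prime ideal of relations satisfied by $z$ over $\K$ therefore has height at least two, and $\K(z)$ has transcendence degree at most $r-2$ over $\K$. The left side of (\ref{eq:trdeg}) is thus at most $2+r+(r-2)=2r$, a contradiction.

The last assertion follows by taking $\chi=\one$.
\end{proof}

The same proposition also produces exceptional values. It shows that the zeros of $H$ cannot run parallel to the dense curve $\tau\mapsto e_\tau$, so a sufficiently large family of zeros must meet that curve.

\begin{proposition} \label{prop:criterion}
If $\Phi(\alpha_0,\cdot)$ takes both positive and negative values, then $\Lambda(\alpha_0)$ lies in the closure of $\Ex_{m,n}$.
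\end{proposition}

\begin{proof}
Let $J\subseteq(0,n)$ be any open interval containing $\alpha_0$. Since $\Phi(\alpha_0,\one)=0$, the function $\Phi$ takes both signs on the connected $r$-dimensional manifold $J\times(\T^{r-1}\setminus\{\one\})$. Its zero set disconnects this manifold, which a locally finite union of submanifolds of codimension at least two cannot do. Hence the zero set contains a submanifold of dimension $r-1$. Setting $\chi(p):=B/a_p$ on it and taking logarithms locally, we get an $(r-1)$-dimensional submanifold $\Sigma\subset J\times\R^r$ such that
$$
H(\alpha,e^{i\theta})=0\quad\text{and}\quad e^{i\theta}\neq\one\qquad\text{for all }(\alpha,\theta)\in\Sigma.
$$
Let $\omega:=(\log\ell)_\ell$, and map $\Sigma$ to $\R^r/\R\omega$ by sending $(\alpha,\theta)$ to the class of $\theta$. By Proposition \ref{prop:isolated}, the fibres of this map are countable. Near a point where its rank is maximal the rank is constant, and by the rank theorem it must then be $r-1$. So the image has an interior point.

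By Kronecker's theorem, $\R\omega+2\pi\mathbb Z^r$ is dense in $\R^r$. Hence some $(\alpha,\theta)\in\Sigma$ has $\theta\in\R\omega+2\pi\mathbb Z^r$, which means that $e^{i\theta}=e_\tau$ for some $\tau$. Here $\tau\neq0$ because $e^{i\theta}\neq\one$. Thus $\Lambda(\alpha)\in\Ex_{m,n}$ with $\alpha\in J$.
\end{proof}

\section{Three and four variables}

\begin{proposition} \label{prop:small}
The sets $\Ex_{2,1}$, $\Ex_{1,2}$ and $\Ex_{3,1}$ are empty. For $N=4$ put
$$
\sigma(\alpha):=\frac{\big(6-\lambda\binom n2\big)(4^\alpha-4+n\lambda)}{2^{\alpha+2}(4-n\lambda)},\qquad\lambda=\Lambda(\alpha).
$$
Then $\Ex_{m,n}\subseteq\Lambda(\{0\leq\sigma<1\})$, and the closure of $\Ex_{m,n}$ contains $\Lambda(\{0<\sigma<1\})$. For $n=2,3$ the first of these two images is bounded away from zero, and the second is open and non-empty.
\end{proposition}

\begin{proof}
If $N=3$, then $a_2=a_1+a_3$, and $H=0$ reads $a_1+a_3\chi(3)=(a_1+a_3)\chi(2)$. Equality in the triangle inequality forces $\chi=\one$.

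If $N=4$, then $p=3$ and $\sigma=a_2(a_4-a_1)/(4a_1a_4)$. With $\chi(2)=e^{i\theta}$ we have $B=-a_1+a_2e^{i\theta}+a_4e^{2i\theta}$. Subtracting from $|B|^2$ its value $a_3^2$ at $\theta=0$ gives
$$
\Phi=4a_1a_4(1-\cos\theta)(1+\cos\theta-2\sigma).
$$
A zero $\chi\neq\one$ of $H$ has $\Phi=0$ and $\chi(2)\neq1$, so it requires $0\leq\sigma<1$. If $0<\sigma<1$, then $\Phi$ changes sign and Proposition \ref{prop:criterion} applies.

For $n=1$ we have $\alpha<1$ and $a_4-a_1=a_3-a_2=4\cdot3^\alpha-6\cdot2^\alpha<0$, so $\sigma<0$ throughout. For $n=2$ the limits of $\sigma$ as $\alpha\downarrow0$ and $\alpha\uparrow n$ are $-5/8$ and $9/8$. For $n=3$ they are $0$ and $45/16$. The last claim follows by continuity and Lemma \ref{lem:Lambda}.
\end{proof}

\section{Five or more variables}

Fix $N\geq5$ and $\alpha\in(0,n)$. We show that $\Phi(\alpha,\cdot)$ always changes sign. Two lemmas describe the shape of the sequence $(a_k)$.

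\begin{lemma} \label{lem:shape}
Write $a_k=\binom Nkw_k$ for $1\leq k\leq N$.
\begin{itemize}
\item[(i)] $w_k$ is strictly increasing and log-concave, and $w_k/k^N$ is non-increasing.
\item[(ii)] $k!\,a_k$ is log-concave and $a_k$ is strictly log-concave on $\{1,\dots,N\}$.
\item[(iii)] $a_2<a_3$, and $a_k\leq a_{k-1}+a_{k+1}$ for all $k\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $w_k=k^\alpha(1-\lambda\rho_k)$, where $\rho_k=\binom nk/\binom Nk=\binom{N-k}m/\binom Nm$ is non-increasing and convex on $\{0,\dots,N\}$, with $\rho_0=1$. So $1-\lambda\rho_k$ is positive, non-decreasing and concave, and $(1-\lambda\rho_k)/k$ is non-increasing. As $0<\alpha<N-1$, this gives $(i)$. Part $(ii)$ follows because $1/(N-k)!$ and $1/k!$ are strictly log-concave. Further, $a_2<a_3$ since $\binom N2\leq\binom N3$.

The last inequality is trivial unless $a_k$ exceeds both its neighbors. In that case the sequence decreases away from $k$ on both sides, and $H(\alpha,\one)=0$ gives
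$$
a_k=(a_{k-1}-a_{k-2}+\cdots)+(a_{k+1}-a_{k+2}+\cdots)\leq a_{k-1}+a_{k+1}.
$$
\end{proof}

\begin{lemma} \label{lem:prime}
If $N\geq16$, there is a prime $\ell\geq5$ with $a_{2\ell}>a_\ell+a_{3\ell}$.
\end{lemma}

\begin{proof}
Suppose not. For a prime $\ell\geq5$ with $2\ell\leq N$ put $u_\ell:=a_\ell/a_{2\ell}$ and $v_\ell:=a_{3\ell}/a_{2\ell}$. Then $u_\ell+v_\ell\geq1$, while log-concavity of $k!\,a_k$ gives
$$
u_\ell v_\ell\leq\prod_{j=1}^\ell\frac{\ell+j}{2\ell+j}<0.09.
$$
Indeed, the product is $12/143$ for $\ell=5$ and at most $(2/3)^7$ for $\ell\geq7$. Two numbers in $[0,0.9]$ with sum at least $1$ have product at least $0.09$. Hence $u_\ell\leq0.9$ implies $v_\ell>0.9$.

We prove by induction that \emph{every} prime $\ell\geq5$ satisfies $2\ell\leq N$ and $u_\ell\leq0.9$, which is absurd. To begin with, $u_5\leq\binom N5/\binom N{10}\leq\binom{16}5/\binom{16}{10}=6/11$. Assume the claim for $\ell$, so that $v_\ell>0.9$ and in particular $3\ell\leq N$. Let $\ell'$ be the next prime.

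If $\ell\neq7$, then $2\ell'<3\ell$. This is checked directly for $\ell\leq23$. For larger $\ell$ it follows from Nagura's theorem \cite{Nagura} that there is a prime between $x$ and $6x/5$ when $x\geq25$. So $2\ell'\leq N$, and by concavity the mean slope of $\log(k!\,a_k)$ on $[\ell',2\ell']$ is at least that on $[2\ell,3\ell]$. The geometric mean of $2\ell+1,\dots,3\ell$ exceeds $\sqrt6\,\ell$, and that of $\ell'+1,\dots,2\ell'$ is at most $(3\ell'+1)/2<9\ell/4$. Therefore
$$
u_{\ell'}^{-1/\ell'}\geq v_\ell^{1/\ell}\,\frac{4\sqrt6}9>0.9^{1/5}\,\frac{4\sqrt6}9>1.06,
$$
and $u_{\ell'}<1.06^{-7}<0.9$.

It remains to pass from $7$ to $11$. From $v_7>0.9$ and Lemma \ref{lem:shape} $(i)$,
$$
(3/2)^N\geq w_{21}/w_{14}>0.9\binom N{14}\Big/\binom N{21}.
$$
For $N=21,22$ the ratio of binomial coefficients is $116280$ and $14535$, while $(3/2)^{22}<7500$. So $N\geq23$. Since $w_{22}/w_{11}\geq w_{21}/w_{11}\geq(w_{21}/w_{14})^{10/7}$, we get
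$$
\frac1{u_{11}}>0.81\,\gamma_N,\qquad\gamma_N:=\frac{\binom N{22}}{\binom N{11}}\left(\frac{\binom N{14}}{\binom N{21}}\right)^{10/7}.
$$
With $x=N-20$ we have $\gamma_{N+1}/\gamma_N=(1+\frac{11}{x-1})(1+\frac7x)^{-10/7}$. This is at least $1$, because
$$
\left(1+\frac7x\right)^{10/7}\leq1+\frac{10}x+\frac{15}{x^2}\leq1+\frac{11}{x-1}
$$
by Taylor's formula and the inequality $x^2-5x+15>0$. Finally $\gamma_{23}=3230^{10/7}/58786>27\cdot3230/58786>1.48$. Thus $1/u_{11}>1.19$ and $u_{11}<0.9$.
\end{proof}

Although $\Phi$ lives on a torus of large dimension, it is enough to evaluate $H$ at a few points with coordinates $\pm1$. For a set $I$ of primes, let $\chi_I$ equal $-1$ at the primes in $I$ and $1$ at the others. Since $H(\alpha,\one)=0$,
$$
\Delta(I):=\tfrac12H(\alpha,\chi_I)=\sum_{k:\ \chi_I(k)=-1}(-1)^ka_k .
$$
Clearly $\Delta(\{2\})>0$.

\begin{lemma} \label{lem:signs}
There is a set $I$ of odd primes with $\Delta(I)\,\Delta(I\cup\{2\})>0$.
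\end{lemma}

\begin{proof}
We use Lemma \ref{lem:shape} throughout, and recall that $a_k=0$ for $k>N$.

\emph{Case 1: $a_8<a_3$.} Then $N\leq10$, since otherwise $\binom N8\geq\binom N3$. By log-concavity, $a_{10}\leq a_8\leq a_7$. Let $I$ consist of all odd primes up to $N$. Then
\begin{align*}
\Delta(I)&=(a_6-a_5-a_7)+(a_{10}-a_3)<0,\\
\Delta(I\cup\{2\})&=(a_2-a_3)+(a_8-a_7)-a_5<0.
\end{align*}

\emph{Case 2: $a_8\geq a_3$ and $N\leq15$.} Strict log-concavity gives $a_6>a_3$. Also $a_{15}\leq a_{12}$, since for $N=15$ their ratio is at most $(5/4)^{15}/455<1$. With $I=\{3\}$,
\begin{align*}
\Delta(I)&=(a_6-a_3)+(a_{12}-a_{15})>0,\\
\Delta(I\cup\{2\})&=a_2+a_{10}+a_{14}+(a_8-a_3)+(a_{12}-a_{15})>0.
\end{align*}

\emph{Case 3: $N\geq16$.} Take $I=\{\ell\}$ with $\ell$ from Lemma \ref{lem:prime}. Then $N<5\ell$, since otherwise $\binom N{3\ell}\geq\binom N{2\ell}$ and $a_{3\ell}>a_{2\ell}$. Hence
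$$
\Delta(I)=a_{2\ell}+a_{4\ell}-a_\ell-a_{3\ell}>0.
$$
The only negative terms in $\Delta(\{2,\ell\})$ come from $k=\ell$ and $k=3\ell$, and the sum includes $k=2(\ell\pm2)$. We have $\ell<2\ell-4<2\ell<2\ell+4<3\ell$ and $a_{2\ell}>\max(a_\ell,a_{3\ell})$. Strict log-concavity therefore gives $a_{2\ell-4}>a_\ell$ and $a_{2\ell+4}\geq a_{3\ell}$, so $\Delta(\{2,\ell\})>0$.
\end{proof}

The next proof uses the winding numbers of a polynomial that has no zeros on a torus. They are known as its order in the theory of amoebas, see Forsberg et al.~\cite{FPT}.

\begin{proposition} \label{prop:large}
For $N\geq5$ and every $\alpha\in(0,n)$, the function $\Phi(\alpha,\cdot)$ takes both positive and negative values.
\end{proposition}

\begin{proof}
Suppose first that $|B|\geq a_p$ on $\T^r$. Then $B$ has no zeros, so
$$
B(\chi)=e^{\varphi(\chi)}\prod_\ell\chi(\ell)^{\nu_\ell}
$$
with integers $\nu_\ell$ and a continuous function $\varphi$. As $B(\one)=a_p>0$, we may take $\varphi(\one)$ real. From $B(\bar\chi)=\overline{B(\chi)}$ and uniqueness of continuous logarithms we get $\varphi(\bar\chi)=\overline{\varphi(\chi)}$. Thus $\varphi(\chi_I)$ is real, and $B(\chi_I)$ has the sign of $\prod_{\ell\in I}(-1)^{\nu_\ell}$. For $I$ as in Lemma \ref{lem:signs} it follows that
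$$
B(\chi_{\{2\}})\,B(\chi_I)\,B(\chi_{I\cup\{2\}})>0.
$$
By (\ref{eq:B}) and $|B|\geq a_p$, a non-zero value of $\Delta$ has the sign opposite to that of the corresponding value of $B$. Hence $\Delta(\{2\})\Delta(I)\Delta(I\cup\{2\})<0$, contradicting the lemma.

Suppose next that $|B|\leq a_p$ on $\T^r$. By (\ref{eq:B}), $0\leq\Delta(I)\leq a_p$ whenever $p\notin I$. Unless $N=6$ or $N=10$, the interval $(N/2,N]$ contains a prime $\ell\neq p$. This is seen directly for $N\leq9$ and is due to Ramanujan \cite{Ram} for $N\geq11$. Then $\Delta(\{\ell\})=-a_\ell<0$. If $N=6$, then $p=5$ and $\Delta(\{2,3\})=a_2-a_3<0$. If $N=10$, then $p=7$ and $\Delta(\{2\})>a_6+a_8\geq a_7$. Each case gives a contradiction.
\end{proof}

We can now collect the results of this chapter.

\begin{theorem}[Main result] \label{thm:main}
Let $m,n\geq1$.
\begin{itemize}
\item[(i)] $\Ex_{1,1}=(0,1)$.
\item[(ii)] $\Ex_{2,1}$, $\Ex_{1,2}$ and $\Ex_{3,1}$ are empty.
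\item[(iii)] $\Ex_{2,2}$ and $\Ex_{1,3}$ are countable, dense in some open interval, and bounded away from zero.
\item[(iv)] If $m+n\geq5$, then $\Ex_{m,n}$ is countable and dense in $(0,1)$.
\end{itemize}
Consequently, for any $d\geq m+n$, the existence of a positive $\lambda_u^{m,n}$ implies regular variation of $1/R$ for all $d$-dimensional Archimedean copulas if and only if $(m,n)$ is $(2,1)$, $(1,2)$ or $(3,1)$.
\end{theorem}

\begin{proof}
Part $(i)$ was noted at the start of the chapter, and countability is Proposition \ref{prop:isolated}. The rest of $(ii)$ and $(iii)$ is Proposition \ref{prop:small}. Density in $(iv)$ follows from Propositions \ref{prop:criterion} and \ref{prop:large}. The last statement then follows from Theorem \ref{thm:converse}.
\end{proof}

\textbf{Remark.} The exceptional values in $(iii)$ and $(iv)$ are obtained from Kronecker's theorem, and we know none of them in closed form.

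\chapter{Extreme value limits} \label{ch:EV}

A copula $C$ is \emph{attracted} to an extreme value copula if $C^j(\bu^{1/j})$ converges pointwise as $j\to\infty$. Corollary 6.4 of Larsson \cite{Larsson} states that this holds when $1-\psi$ is regularly varying at zero with index $\alpha\in(0,1]$, the limit being the Gumbel copula with parameter $1/\alpha$. We obtain a criterion that does not mention the generator. Here the coefficient is allowed to be zero.

\begin{corollary} \label{cor:EV}
Let $m\in\{2,3\}$ and let $C$ be an Archimedean copula of dimension $d\geq m+1$. The following are equivalent:
\begin{itemize}
\item[(i)] $C$ is attracted to an extreme value copula.
\item[(ii)] $\lambda_u^{m,1}$ exists.
\item[(iii)] $1-\psi$ is regularly varying at zero with some index $\alpha\in[0,1]$.
\end{itemize}
If instead $m=1$ or $m\geq4$, and $d\geq\max(3,m+1)$, there is a completely monotone generator for which $(ii)$ holds and $(i)$ fails.
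\end{corollary}

\begin{proof}
$(i)\Longrightarrow(ii)$: Let $\delta_k(q):=\P[U_1\leq q,\dots,U_k\leq q]$, so that $1-\delta_k(q)\leq k(1-q)$. By $(i)$, $\delta_k(e^{-1/j})^j$ converges, and hence so does $j(1-\delta_k(e^{-1/j}))$. By monotonicity, $(1-\delta_k(q))/(1-q)$ converges as $q\uparrow1$. Now apply the sieve formula
$$
\P[U_1>q,\dots,U_N>q]=\sum_{k=1}^N(-1)^{k-1}\binom Nk(1-\delta_k(q)).
$$

$(ii)\Longrightarrow(iii)$: If $\lambda_u^{m,1}>0$, Theorems \ref{thm:converse} and \ref{thm:main} give $1/R\in\RV_{-\alpha}$ with $\alpha<1$. By Proposition \ref{prop:direct}, $G_1=1-\psi$ is then asymptotically proportional to $F$. Suppose $\lambda_u^{m,1}=0$. Since $F\leq G_N$ and $G_1$ is concave, $F(Lt)=o(G_1(Lt))=o(G_1(t))$ for every $L\geq1$. Hence, for fixed $x>0$,
$$
G_1(xt)=\E[K_1(xt/R);R>Lt]+o(G_1(t)),\qquad t\downarrow0.
$$
As $K_1(y)\sim(d-1)y$ at zero, the ratio $K_1(xt/R)/K_1(t/R)$ is uniformly close to $x$ on $\{R>Lt\}$ when $L$ is large. Thus $G_1(xt)/G_1(t)\to x$.

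$(iii)\Longrightarrow(i)$: For $\alpha>0$ this is the result quoted above. Let $\alpha=0$ and $u:=\min_iu_i\in(0,1)$. With $t_j:=\psi^{-1}(u^{1/j})$, the sum $\sum_i\psi^{-1}(u_i^{1/j})$ lies in $[t_j,dt_j]$. Slow variation gives $j(1-C(\bu^{1/j}))\sim jG_1(t_j)\to-\log u$. So the limit is the comonotonicity copula.

For the last statement, $\Ex_{m,1}$ is non-empty by Theorem \ref{thm:main}. Take a generator from the proof of Theorem \ref{thm:converse} $(ii)$, for which $\alpha<1$. By (\ref{eq:osc}), $G_3(t)/G_1(t)$ is bounded away from zero as $t\downarrow0$. If $C$ were attracted, $\lambda_u^{2,1}$ would exist and be positive. Since $\Ex_{2,1}$ is empty, $1/R$ would be regularly varying, which it is not.
\end{proof}

\end{document}
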